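# The Cold Start Time of Online Pair Matching with Many Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

In online pair matching, a learner queries pairs of nodes of a hidden graph, each pair at most once, and tries to find as many edges as possible. For a stochastic block model with $K$ communities and signal-to-noise ratio $s$, Giraud, Issartel, Lehéricy and Lerasle conjectured that the optimal regret after $T$ queries, with unrestricted computation, is of order
$$\min\{T,\ (K\log K/s)^2+K\sqrt T/s\}.$$
We prove this rate for every fixed pair of edge probabilities and, with uniform constants, whenever $s\ge K^{-\gamma}$ for a numerical constant $\gamma>0$. The main step is a lower bound on the cold start time of fully adaptive strategies. With fewer than a small multiple of $(K\log K/s)^2$ queries, no strategy can even distinguish the graph from an Erdős–Rényi graph. Adaptivity therefore shortens the cold start by at most a constant factor.

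## 1 Introduction

Matchmaking services and screens for biological interactions propose pairs of individuals one after another, and observe whether each proposal succeeds. A pair is tried only once, so learning is possible only if individuals have latent types that carry over to untried pairs.

Giraud et al. [7] formalized this problem in the stochastic block model, and showed that the optimal regret for two communities is of order $\min\{T,\sqrt T/s\}$. For $K$ communities they conjectured the rate displayed above [7, Section 5.2]. The term $K\sqrt T/s$ is the cost of recruiting members for a community that has already been found. The term $(K\log K/s)^2$ is a *cold start time*, during which almost all queries are wasted.

The cold start term is the difficult part. It is suggested by the detection threshold for a fully observed graph, but the second moment arguments behind that threshold need the observed pairs to be fixed in advance. An adaptive learner can discard unpromising nodes, concentrate its budget on a few nodes, and pursue whichever community happens to stand out. The usual bandit argument, which reveals all labels but one, does not help either. Given those labels, about $K/s$ queries identify the remaining one, so that argument stops at $(K/s)^2$.

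Our main result, in Section 4, establishes the conjectured rate for $s\ge K^{-\gamma}$, which includes dense graphs.

The proof has a parallel in the analysis of one-class collaborative filtering by Heckel and Ramchandran [8]. They compare two users through the inner product of their ratings of common items. This statistic is quadratic in the signal, which yields a cold start quadratic in the inverse signal, followed by a running cost linear in it. Our algorithm has the same two phases. A similar inner product appears in our lower bound. We regard a hypothetical community as a user who rates every node by a likelihood ratio. Communities without common members have nearly orthogonal rating vectors, however the queries are chosen. The learner's predictions are posterior averages of these vectors, and an average of nearly orthogonal vectors is short.

**Related literature:** The model of [8] builds on that of Bresler, Chen and Shah [4]. Thresholds for fully observed block models with many communities are given in [1, 2, 5]. Adaptive queries have also been studied for recovering the labels of all nodes [3, 12, 14, 15], which is a different objective.

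Closest to our lower bound is work on detecting one planted subgraph that holds a fraction $1/K$ of the nodes. For cliques, Rácz and Schiffer [13] showed that the number of adaptive queries needed is of order between $K^2$ and $K^2$ times a squared logarithm. Huleihel, Mazumdar and Pal [9] give an adaptive lower bound of order $K^2\log^2K$ for fixed edge probabilities. These results do not imply ours. Here the learner may succeed on any of $K$ communities, and revealing $K-1$ of them in order to isolate the last one also reveals the last one.

We use several standard devices: independent copies from the posterior [16], a causal change of measure as in directed information [11], the dual of Doob's inequality [6], and disjoint families in upper tail estimates [10].

**Outline:** Section 2 defines the problem, Section 3 describes the algorithm, and Section 4 states the results and what remains open. All proofs are in the supplementary material.

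## 2 Model and learning problem

**Model:** Nodes $1,2,\dots$ have independent labels $\sigma_i$, uniform on $[K]=\{1,\dots,K\}$, where $K\ge2$. A pair is *good* if its labels agree, and *bad* otherwise. Given the labels, good pairs are edges with probability $p$ and bad pairs with probability $q$, independently. As in [7], we assume
$$0<q<p\le 1/2,\qquad p\le\rho q,$$
for a constant $\rho\ge2$. We write
$$\delta=p-q,\qquad s=\frac{\delta^2}{p+q},\qquad \bar q=q+\frac{\delta}{K},\qquad L=\log K .$$
The conjecture in [7] uses a version $s_K$ of $s$, which has the same order when $p/q$ is bounded.

**Learning problem and regret:** A strategy knows $p,q,K,T$. It adaptively queries $T$ distinct pairs, and after each query it receives the answer $Y=1$ for an edge and $Y=0$ otherwise. Its regret $\mathrm{Reg}(T)$ is the expected number of bad pairs queried. The expected number of edges found is $pT-\delta\,\mathrm{Reg}(T)$. Let $\mathrm{Reg}^*(T)$ be the smallest possible regret.

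This is the large population limit of the model in [7], where $n$ nodes are split into equal groups. A strategy touches at most $2T$ nodes, so the optimal regrets in the two models differ by at most $2T^3/n$.

## 3 Seed-and-Grow algorithm

The algorithm maintains a set $A$ of nodes that mostly share a label. For large numerical constants $C_0,C_1$, let
$$n_0=\lceil C_0L/s\rceil,\qquad R=C_1\big((KL/s)^2+K\sqrt T/s\big).$$
An *attempt* consists of one similarity exploration step, followed by screening and exploitation steps until the budget is spent.

**Similarity exploration step:** Query all pairs among $2Kn_0$ fresh nodes. Let $A$ be a subset of size $n_0$ with the most edges.

**Screening step:** Query a fresh node against $\lfloor|A|/2\rfloor$ members of $A$, drawn at random without replacement. Reject it as soon as the running sum of $Y-(p+q)/2$ is at most $-5p/\delta$.

**Exploitation step:** If the node was not rejected, query it against the rest of $A$ and add it to $A$.

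If the sum of $p-Y$ over the current attempt exceeds $2\delta R$, the algorithm starts a new attempt on fresh nodes. Clustering followed by screening is also the plan proposed in [7].

## 4 Main result

**Theorem 1.** *There is a numerical constant $\gamma>0$ with the following property. For every $\rho$ there are $c,C>0$ such that, for all $K\ge2$, $T\ge1$ and $s\ge K^{-\gamma}$,*
$$c\,\min\Big\{T,\Big(\frac{K\log K}{s}\Big)^2+\frac{K\sqrt T}{s}\Big\}\ \le\ \mathrm{Reg}^*(T)\ \le\ C\,\min\Big\{T,\Big(\frac{K\log K}{s}\Big)^2+\frac{K\sqrt T}{s}\Big\}.$$
*For fixed $p$ and $q$, the bounds hold for all $K$ and $T$, with $c$ depending on $p$ and $q$.*

### 4.1 Adaptivity gains at most a constant factor in the cold start

The first term of the lower bound comes from the following stronger statement.

**Theorem 2.** *For every $\rho$ there are $\varepsilon>0$ and $K_0$ such that the following holds. Let $K\ge K_0$, $s\ge K^{-\gamma}$ and $T\le(\varepsilon K\log K/s)^2$. Then, for every strategy,*

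*a) with probability at least $1-K^{-1/10}$, at most $K^{1.1}$ of the queried pairs are good;*

*b) the law of the queries and answers is within total variation distance $K^{-1/25}$ of their law when all answers are independent $\mathrm{Bernoulli}(\bar q)$.*

The similarity exploration step is non-adaptive, and it distinguishes the two laws with $O((K\log K/s)^2)$ queries. Hence Theorem 2 also determines the adaptive query complexity of detecting community structure, up to a constant factor.

### 4.2 Bounds for arbitrary $s$

The other two ingredients of Theorem 1 need no condition on $s$.

**Proposition 1.** *The Seed-and-Grow algorithm has regret at most $\min\{T,4R\}$.*

**Proposition 2.** *For a numerical constant $c>0$, $\mathrm{Reg}^*(T)\ge c\min\{T,K\sqrt T/s\}$.*

If $s$ vanishes faster than $K^{-\gamma}$, we prove only these two bounds. They match outside the window $(K/s)^2\le T\le(K\log^2K/s)^2$, and differ by a factor $O(\log K)$ inside it. We do not address the separate conjecture in [7] on polynomial-time strategies.

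# Supplementary Material

## 5 Proof of Theorem 1

The upper bound is Proposition 1. By Proposition 2, it remains to show that $\mathrm{Reg}^*(T)\ge c\min\{T,(KL/s)^2\}$.

If $T\le K^2$ or $K$ is bounded, this also follows from Proposition 2, since $\min\{T,(K/s)^2\}\le K\sqrt T/s$. Otherwise, apply Theorem 2a to the first $T'=\min\{T,\lfloor(\varepsilon KL/s)^2\rfloor\}\ge K^2$ queries. This gives regret at least $T'/2$. For fixed $p$ and $q$, the condition $s\ge K^{-\gamma}$ fails only for bounded $K$. ∎

### 5.1 Proof of Theorem 2

We introduce a rule under which the run "dies" when some label becomes too predictable from the others. We then show that

i) while the run is alive, its answers are nearly independent, even if a few nodes are known to share a label, and

ii) as a consequence, the run is unlikely to die.

**Conventions.** Let $\Delta=\lceil\varepsilon KL/s\rceil$ with $\varepsilon\le1$. We may assume that the strategy is deterministic, that $T=\Delta^2$, and that it uses only nodes in $[N]$, where $N=2T$.

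The symbol $K^{a+}$ denotes a quantity of absolute value at most $K^{a+C\gamma}$, where $C$ is a numerical constant independent of $\gamma$ and $\rho$. We choose $\gamma$ so that each of the finitely many terms $C\gamma$ is below $0.01$. Since $K$ is large, powers of $L$ and constants depending on $\rho$ are $K^{0+}$. Also $K\le\Delta\le K^{1+}$.

An event is *negligible* if its probability is at most $e^{-cL^2}$, where $c>0$ depends only on $\rho$. Its complement holds *with overwhelming probability* (w.o.p.). Union bounds over polynomially many negligible events are used without comment. By Markov's inequality, the conditional probability of a negligible event, given any $\sigma$-field, is w.o.p. at most $K^{-10}$.

**The run.** We add queries that the strategy ignores. When a node has appeared in $\Delta$ of the strategy's queries, we query it against all frozen nodes and then declare it *frozen*. If two nodes qualify at once, we treat them in turn. Repeated pairs are answered from memory, and every new query is called a *step*.

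At most $2\Delta$ nodes are frozen, and there are at most $3T$ steps. Every step has an unfrozen endpoint. Let $X_j$ be the set of nodes queried against $j$ so far while $j$ was unfrozen. Then $|X_j|\le3\Delta$.

A *hub* is a node that has appeared in at least $K^{1.6}$ steps. Hubs are frozen, and there are at most $K^{0.4+}$ of them.

**Death.** For a step $e$ with answer $Y$, let
$$\ell_e=(p/q)^Y\big((1-p)/(1-q)\big)^{1-Y}\in[1/\rho,\rho].$$
Put $k=\lfloor\gamma L/\log\rho\rfloor$, so that $\rho^k\le K^\gamma$. Define
$$\ell_{jc}=\prod_{i\in X_j:\ \sigma_i=c}\ell_{\{i,j\}},\qquad \varphi_{jc}=\big(K^{-\gamma}\max\ell_{jc}\big)^k,\qquad \Phi=\sum_{j\in[N],\,c\in[K]}\varphi_{jc},$$
where the maximum is over all times so far.

Let $\eta$ be an independent uniform variable on $(0,1)$. The run *dies* as soon as two hubs share a label or $\eta(1+\Phi)>1$. Death does not affect the queries. A step is *live* if the run is alive just before it.

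For $U\subset[N]$, let $\mathbb P_U$ be the law given that all nodes of $U$ have label $1$. Under $\mathbb P^0_U$, answers are independent, with mean $p$ for pairs inside $U$ and mean $\bar q$ for all other pairs. A *history* is an initial segment of the answers. It determines the next pair.

**Lemma 1 (Comparison).** *Let $|U|\le k$ and $m\ge2$, and let $\mathcal E$ be a set of histories. Then, for some $c>0$ depending only on $\rho$,*
$$\mathbb P_U[\text{the run reaches }\mathcal E\text{ alive}]\le e^{m\rho^2K^{-0.1}}\ \mathbb P^0_U[\text{the run reaches }\mathcal E]^{1-1/m}+e^{-cL^2}.$$
*Moreover, under $\mathbb P_\emptyset$, w.o.p. at most $K^{1+}$ live steps are good.*

Take $m=L^2$, and treat separately the case where the probability on the right is below $e^{-L^2}$. For some $c_0>0$ depending only on $\rho$, we obtain
$$\mathbb P_U[\text{the run reaches }\mathcal E\text{ alive}]\le3\,\mathbb P^0_U[\text{the run reaches }\mathcal E]+e^{-c_0L^2}.\tag{1}$$

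Let $w(U)$ be the likelihood ratio of $\mathbb P_U^0$ to $\mathbb P^0_\emptyset$ for the complete run. It is the product of $\bar\ell_e$ over the steps inside $U$, where $\bar\ell_e\le\rho$ is defined like $\ell_e$ with $\bar q$ in place of $q$.

**Lemma 2 (Counting).** *Let $1\le r\le k$. With $\mathbb P^0_\emptyset$-probability at least $1-e^{-K^{1/4}}$, every set $X$ of at most $3\Delta$ nodes satisfies*
$$\sum_{U\subset X,\ |U|=r}w(U)\le(10\Delta)^r/r!\,.$$

We claim that
$$\mathbb P[\text{the run dies}]\le K^{-0.2+}.\tag{2}$$
Part a) follows from (2) and the last statement of Lemma 1. Part b) follows from (2) and Lemma 1 with $U=\emptyset$ and $m=K^{0.05}$, because $x^{1-1/m}\le x+1/m$. It remains to prove (2), which we do in three parts.

**Hubs have distinct labels.** For a pair $U$, let $\mathcal E$ consist of the histories for which both nodes of $U$ are hubs after the next step. The run and the death rule are symmetric in the labels. By (1) and $w(U)\le\rho$, the probability of dying because two hubs share a label is at most
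$$K^{-1}\sum_{|U|=2}\Big(3\rho\,\mathbb P^0_\emptyset[\text{both nodes of }U\text{ become hubs}]+e^{-c_0L^2}\Big)\le K^{-0.2+}.$$

**No set $X_j$ overflows.** Fix a small $\beta\le\min\{\gamma/\log\rho,\ c_0/4\}$, depending only on $\rho$. Let $r=\lfloor\beta L\rfloor$ and $D=\lceil\beta L/s\rceil\ge2r$. An *overflow* is a live step that brings the number of members of some community in some $X_j$ to $D$.

After an overflow, $X_j$ contains $\binom Dr$ sets of size $r$ whose nodes share a label. Apply (1) to the histories for which $U\subset X_j$ after the next step. This gives
$$\mathbb P[\text{overflow}]\le\binom Dr^{-1}K^{1-r}\sum_j\sum_{|U|=r}\Big(3\,\mathbb E^0_\emptyset\big[w(U)1\{U\subset X_j\}\big]+e^{-c_0L^2}\Big),$$
where $X_j$ is now taken at the end of the run.

Since $N\le K^3$ and $\beta\le c_0/4$, the terms $e^{-c_0L^2}$ have a negligible total. So does the exceptional event of Lemma 2, because $w(U)\le K^{\gamma r}$. Using $r!\binom Dr\ge(D/2)^r$, the rest is at most
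$$3NK\Big(\frac{20\Delta}{KD}\Big)^r\le3K^4\Big(\frac{40\varepsilon}{\beta}\Big)^r.$$
This is below $1/K$ if $\varepsilon$ is small enough in terms of $\beta$.

**The potential $\Phi$ stays small.** Let $a=\lceil10/\gamma\rceil$. When the answer has mean $q$, the bounded variable $\ell_e$ has mean $1$ and variance at most $2(1+\rho)s$. By Taylor's formula, its moments of orders $a$ and $a+1$ are at most $e^{C_\rho s}$. Hence $\mathbb E\,\ell_e^a\le e^{C_\rho s}$ for both bad and good pairs.

Condition on the labels. By the maximal inequality for supermartingales, $\ell_{jc}$ exceeds $K^{\gamma/2}$ within its first $D$ factors with probability at most $e^{C_\rho sD}K^{-5}$. This is below $K^{-4.5}$ for small $\beta$.

So, outside an event of probability $1/K$, the absence of an overflow implies $\Phi\le NK\cdot K^{-\gamma k/2}$ initially and after every live step. The event that $\eta(1+NK\cdot K^{-\gamma k/2})>1$ is negligible. This proves (2). ∎

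### 5.2 Proof of Lemma 1

Throughout, we work under $\mathbb P_U$.

**The extended run.** We simulate the run with one change. Just before a node $v\notin U$ is frozen, we query its remaining pairs with $U$, and then make an empty step. If the simulated run later asks for one of these pairs, it receives the stored answer and no step is spent. We pad with empty steps to a total of $4T$.

From now on, steps are those of this extended run. The sets $X_j$, the potential $\Phi$, hubs and death still refer to the part of the original run simulated so far.

A node is *fixed* if it is frozen or lies in $U$, and *free* otherwise. Every nonempty step lies inside $U$ or has a free endpoint. A node appears in at most $4\Delta$ steps while it is free.

Let $\tau$ be the number of live steps, and let $Y_{<t}$ be the answers before step $t$. With all quantities evaluated just before step $t$,
$$\mathbb P_U[\tau\ge t\mid\sigma,Y_{<t}]=\frac{1\{\text{the hubs have distinct labels}\}}{1+\Phi}.\tag{3}$$

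Let $\mathcal H$ be the $\sigma$-field generated by $(\tau,Y_{<\tau})$. Let $F$ be the set of nodes that are fixed at step $\tau$, and let $\deg(i)$ be the number of live steps containing $i$. Both are $\mathcal H$-measurable. At most $2\Delta+k+1$ of the steps counted in $\deg(i)$ are missing from the simulated run before step $\tau$. Therefore
$$\text{nodes with }\deg(i)\ge2K^{1.6}\text{ have distinct labels.}\tag{4}$$

A *replica* $\sigma'$ is a copy of $\sigma$ that is conditionally independent of $\sigma$ given $\mathcal H$.

We use four lemmas, which are proved afterwards. For the first, consider an observer who sees the answers, interleaved with side information, until some stopping time. For a nonempty step $t$ that is not inside $U$, let $1/K+\omega_t$ be the observer's conditional probability that the pair is good. Otherwise, and after stopping, put $\omega_t=0$. Define $\mathbb P^0$ by drawing the answers as under $\mathbb P_U^0$, while keeping the conditional law of each piece of side information given the observed past.

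**Lemma 3 (Change of measure).** *For every observable event $E$ and all $m>1$, $V>0$,*
$$\mathbb P_U\Big[E,\ \sum_t\omega_t^2\le V\Big]\le e^{m\rho^2V/2}\,\mathbb P^0[E]^{1-1/m}.$$

Next, let $j$ be free at a step $t\le\tau$. Let $\lambda_{jc}$ be the product of $\ell_e$ over all earlier steps between $j$ and community $c$. Let $\mu_j$ be the law of $\sigma_j$ given $Y_{<t}$, the event $\tau\ge t$, and all other labels. Finally, put
$$h_{jc}=\sum_{i:\ j\in X_i}\frac{\varphi_{ic}}{1+\Phi},\qquad\text{so that}\qquad\sum_ch_{jc}\le1,\quad\sum_{j,c}h_{jc}\le3\Delta.$$

**Lemma 4 (Free labels).** *W.o.p. the following hold at all steps $t\le\tau$, for all free $j$ and all $c$.*

*i) $\log(1+\Phi)\le L^2$ and $\lambda_{jc}\le K^{3\gamma}$.*

*ii) $|K\mu_j(c)-\lambda_{jc}|\le K^{-1/2+}+K^{0+}h_{jc}$. In particular, $\mu_j(c)\le K^{-1+}$.*

*iii) If both endpoints of step $t$ are free, then the probability that they share a label, given $Y_{<t}$, $\tau\ge t$ and all other labels, is $1/K+K^{-3/2+}$.*

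**Lemma 5 (Spread labels).** *W.o.p. the following hold.*

*a) At most $K^{1+}$ live steps are good.*

*b) Every community has at most $K^{0+}$ members in $F$.*

*c) In every community, the members of degree below $2K^{1.6}$ have total degree at most $K^{1.6+}$.*

*d) Summing over $i\in F\setminus U$ and over $v\notin U\cup\{i\}$ with $\deg(v)\le K^{1.8}$,*
$$\sum_{i,v}\deg(v)\,1\{\sigma_v=\sigma_i,\ \sigma'_v=\sigma'_i\}\le K^{1.8+}.$$

We now define the rating vectors. For $j\ne i$, multiply the factors $\ell_e$ of the steps between $j$ and the community of $i$. Use only steps made before step $\tau$, while $j$ is free, and before $\{i,j\}$ is queried. Stop once the product exceeds $K^{3\gamma}$. Let $R_{ij}(\sigma)$ be this product minus one, so that $|R_{ij}|\le K^{0+}$. The rating vector is $R_i(\sigma)=(R_{ij}(\sigma))_{j\ne i}$.

Call a community *crowded* if it is community $1$ or contains a node of degree above $K^{1.8}$. There are at most $K^{0.2+}$ crowded communities. Let $I(\sigma)\subset F\setminus U$ consist of the nodes of $F$ whose community is not crowded.

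**Lemma 6 (Replicas are dissimilar).** *W.o.p.,*
$$S:=\sum_{i\in I(\sigma)\cap I(\sigma')}\langle R_i(\sigma),R_i(\sigma')\rangle\le K^{1.8+}.$$

The last statement of Lemma 1 is Lemma 5a. For the first, consider the observer who sees only the answers and whether the run is alive, and who stops at death. We show that, for this observer,
$$\sum_t\omega_t^2\le K^{-0.1}\quad\text{w.o.p.}\tag{5}$$
Lemma 1 then follows from Lemma 3, applied to the event that the answers to the live steps lead the simulated run to $\mathcal E$.

**Reduction to rating vectors.** For a step $t\le\tau$ with a free endpoint, let $1/K+\xi_t$ be the probability that it is good given $Y_{<t}$, $\tau\ge t$, and all labels except those of its free endpoints. Call the step a *probe* if it joins a fixed node $i_t$ to a free node $j_t$. For a probe, put
$$\zeta_t=R_{i_tj_t}(\sigma)\,1\{i_t\in I(\sigma)\}.$$
In all remaining cases, $\xi_t$ and $\zeta_t$ are zero. We claim that w.o.p.
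$$\sum_t(\xi_t-\zeta_t/K)^2\le K^{-0.2+}.\tag{6}$$
By Lemma 4, there are three contributions.

First, the errors $K^{-3/2+}$ contribute $4T\cdot K^{-3+}=K^{-1+}$.

Second, the terms involving $h$ contribute $K^{-2+}\sum_{\text{probes}}h_{j_t,\sigma_{i_t}}$. Split time into $O(L^2)$ intervals, in each of which $1+\Phi$ at most doubles. The numerator of $h_{jc}$ is nondecreasing, so within an interval $h_{jc}$ is at most twice its final value. By Lemma 5b, each $(j,c)$ occurs in at most $K^{0+}$ probes. The contribution is thus $K^{-2+}\cdot3\Delta=K^{-1+}$.

Third, a probe contributes $K^{-2+}$ if $c=\sigma_{i_t}$ is crowded and $\lambda_{j_tc}\ne1$. By (4), community $c$ has at most one member $v$ of degree at least $2K^{1.6}$. By Lemma 5c, it has at most $K^{1.6+}$ probes with $i_t\ne v$. If $i_t=v$ and $\lambda_{j_tc}\ne1$, then $j_t$ was queried earlier against another member of $c$, so Lemma 5c bounds the number of these probes as well. The total is $K^{0.2+}K^{1.6+}K^{-2+}=K^{-0.2+}$. This proves (6).

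**Proof of (5).** The probes are distinct $\mathcal H$-measurable pairs. Since squares are nonnegative, we may extend the sum from the pairs that the strategy chose to all pairs:
$$\sum_t\mathbb E[\zeta_t\mid\mathcal H]^2\le\sum_{i\ne j}\mathbb E\big[R_{ij}(\sigma)1\{i\in I(\sigma)\}\mid\mathcal H\big]^2=\mathbb E[S\mid\mathcal H].$$

Put $a_t=\mathbb E[\xi_t\mid\mathcal H]^2$. Both $|S|$ and the sum in (6) are always at most $K^5$. Hence Lemma 6 and (6) give $\sum_ta_t\le K^{-0.19}$, except with probability $e^{-cL^2}$. Also $\sum_ta_t\le K^3$ always. For $m'=\lfloor cL/4\rfloor$, it follows that $\|\sum_ta_t\|_{m'}\le2K^{-0.19}$.

Let $\mathcal G_t\subset\mathcal H$ be generated by $\min\{\tau,t\}$ and $Y_{<\min\{\tau,t\}}$. This is a filtration, and $\omega_t=\mathbb E[\xi_t\mid\mathcal G_t]$. By Jensen's inequality, $\omega_t^2\le\mathbb E[a_t\mid\mathcal G_t]$.

The dual of Doob's inequality [6] states that, for any filtration, any $m'\ge1$ and any nonnegative variables $a_t$,
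$$\Big\|\sum_t\mathbb E[a_t\mid\mathcal G_t]\Big\|_{m'}\le m'\Big\|\sum_ta_t\Big\|_{m'}.$$
By Markov's inequality, the bound in (5) fails with probability at most $(2m'K^{-0.09})^{m'}$, which is negligible. ∎

#### 5.2.1 Proof of Lemma 3

The likelihood ratio of the observations is $Z=\prod_t(1+\omega_tW_t)$, where
$$W_t=\frac{\delta\,(Y_t-\bar q)}{\bar q(1-\bar q)}\in[-\rho,\rho].$$
Under $\mathbb P^0$, each $\omega_tW_t$ has conditional mean zero. Hoeffding's lemma gives
$$\mathbb E^0\exp\Big(m\sum_t\omega_tW_t-\frac{m^2\rho^2}{2}\sum_t\omega_t^2\Big)\le1.$$
Since $Z\le\exp(\sum_t\omega_tW_t)$, we have $\mathbb E^0[Z^m1\{\sum_t\omega_t^2\le V\}]\le e^{m^2\rho^2V/2}$. Hölder's inequality concludes the proof. ∎

#### 5.2.2 Proof of Lemma 4

W.o.p. $\eta\ge K^{-\gamma k}$. In that case $1+\Phi\le K^{\gamma k}$ and $\ell_{jc}\le K^{2\gamma}$ while the run is alive. For free $j$, the product $\lambda_{jc}$ has at most $|U|\le k$ additional factors. This proves i).

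Next we show that w.o.p., at all steps $t\le\tau$ and for all distinct free $i,j$,
$$\sum_c\lambda_{jc}=K+K^{1/2+},\qquad\sum_c\lambda_{ic}\lambda_{jc}=K+K^{1/2+}.\tag{7}$$
Condition on $\sigma$, and omit from each sum the labels of the nodes it involves. By i), the omitted terms are $K^{0+}$. The remaining terms change only through bad pairs, for which $\ell_e$ has conditional mean one, so each sum is a martingale. Stop it when a node involved is frozen, or when one of its products $\lambda$ exceeds $K^{3\gamma}$. It can then move at no more than $8\Delta$ predictable times, by $K^{0+}$ each time. Azuma's inequality gives (7).

By (3), and since free nodes are not hubs,
$$\mu_j(c)\propto\lambda_{jc}\theta_c,\qquad\theta_c=\frac{1+\Phi^{-j}}{1+\Phi^{j\to c}}.$$
Here $\Phi^{-j}$ is the potential computed with $j$ unlabeled, and $\Phi^{j\to c}$ is computed with $\sigma_j=c$.

Adding $j$ to community $c$, or removing it, changes only the terms $\varphi_{ic}$ with $j\in X_i$. Each changes by a factor between $K^{-\gamma}$ and $K^\gamma$. Hence $|\theta_c-1|\le K^{0+}h_{jc}$. With i) and (7), this gives $\sum_c\lambda_{jc}\theta_c=K+K^{1/2+}$, and ii) follows.

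For iii), the endpoints $i,j$ have not yet been queried together. Their joint law is therefore proportional to $\lambda_{ic}\lambda_{jc'}\theta_{cc'}$, where $\theta_{cc'}$ is defined by relabeling both nodes. As before,
$$|\theta_{cc'}-1|\le K^{0+}(g_c+g_{c'}),\qquad g_c=\sum_v\frac{\varphi_{vc}}{1+\Phi},\qquad\sum_cg_c\le1.$$
By (7), the diagonal has weight $K+K^{1/2+}$, and the total weight is $K^2+K^{3/2+}$. ∎

#### 5.2.3 Proof of Lemma 5

Order the nodes as follows: first $U$, then $F\setminus U$ in order of freezing, and then the rest numerically.

Let $\Xi$ be conditionally independent of $\sigma$ given $\mathcal H$. For $i\notin U$, let $f_i:[K]\to[0,b]$ be determined by $\mathcal H$, $\Xi$ and the labels of earlier nodes, where $b$ is deterministic. We first show that w.o.p.
$$\sum_if_i(\sigma_i)\le K^{-1+}\sum_{i,c}f_i(c)+K^{0+}b.\tag{8}$$

It suffices to prove (8) on the event $\tau=t_0$, for each fixed $t_0\ge1$. Consider an observer who sees the answers before step $t_0$ and whether the run is alive, and who stops at death. The observer also sees the label of each node outside $U$ at the empty step before it is frozen. If step $t_0$ is live, the remaining labels are then revealed one by one.

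Every label is revealed while its node is free. Its conditional law is therefore an average of laws $\mu_j$. Likewise, every nonempty step that is not inside $U$ has a free endpoint whose label is still hidden. By Lemma 4ii and Markov's inequality, w.o.p. all these conditional laws have masses at most $\kappa=K^{-1+}$, and $\sum_t\omega_t^2\le V=K^{0+}$.

Under $\mathbb P^0$, the answers do not depend on the side information. We can thus first draw all of $Y_{<t_0}$, then draw $\Xi$ from its law given $\tau=t_0$ and $Y_{<t_0}$, and then generate the side information sequentially. Since $e^x\le1+2x$ on $[0,1]$, the partial products of
$$\exp\Big(\frac1b\Big(f_i(\sigma_i)-2\kappa\sum_cf_i(c)\Big)\Big)$$
form a supermartingale as long as all masses are at most $\kappa$. So the $\mathbb P^0$-probability that all masses are at most $\kappa$ and
$$\sum_if_i(\sigma_i)>2\kappa\sum_{i,c}f_i(c)+bx$$
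is at most $e^{-x}$. Lemma 3 with $m=2$ and $x=2\rho^2V+2L^2$ yields (8).

For a), let $f_i(c)$ count the live steps between $i$ and earlier nodes with label $c$. The later endpoint of such a step was free when the step was made, so we may take $b=4\Delta$. The sum of all $f_i(c)$ is at most $4T$, and at most $k^2$ steps lie inside $U$.

For b) and c), fix a label $c_0$. Use $f_i(c)=1\{i\in F,\ c=c_0\}$ and $f_i(c)=\deg(i)1\{\deg(i)<2K^{1.6},\ c=c_0\}$, respectively. The at most $k$ nodes of $U$ do not affect the bounds.

For d), take $\Xi=\sigma'$, and set $f=0$ if $\sigma'$ violates b). Otherwise, give weight $\deg(v)$ to each pair $(i,v)$ in the sum with $\sigma'_i=\sigma'_v$, and charge the pair to its later node. Let $f_u(c)$ be the weight charged to $u$ by pairs whose earlier node has label $c$ under $\sigma$. The earlier node always lies in $F$. By b) for $\sigma'$, each node is therefore charged by at most $K^{0+}$ pairs, and we may take $b=K^{1.8+}$. The total weight is at most $K^{0+}\sum_v\deg(v)=K^{2+}$. ∎

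#### 5.2.4 Proof of Lemma 6

Let $\mathbb Q$ be the law under which all answers are independent $\mathrm{Bernoulli}(q)$. Fix two labelings $\sigma,\sigma'$. Fix also a set $I$ with at most $K^{0+}$ nodes in each community of either labeling, where the bound is the one in Lemma 5b.

Consider the process $\sum_{i\in I}\langle R_i(\sigma),R_i(\sigma')\rangle$, with the ratings computed up to the current step. It starts at zero. A step changes at most $K^{0+}$ of the products $R_{ij}(\sigma)R_{ij}(\sigma')$, each by $K^{0+}$.

Under $\mathbb Q$, every rating is a martingale. A product therefore has zero drift unless both of its factors are updated at once. This requires a step $\{j,v\}$ with $v\ne i$, $\sigma_v=\sigma_i$ and $\sigma'_v=\sigma'_i$. Counting degrees up to the current step, the accumulated drift is at most
$$K^{0+}\sum_{i\in I}\sum_{v\ne i}\deg(v)\,1\{\sigma_v=\sigma_i,\ \sigma'_v=\sigma'_i\}.\tag{9}$$

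By Azuma's inequality, the probability that the process ever exceeds (9) by $K^{1.8}$ is at most $\exp(-K^{1.5})$. There are at most $\exp(K^{1+})$ choices of $I$. So the event $B$ that such an excess occurs for some $I$ has $\mathbb Q$-probability at most $\exp(-K^{1.4})$, for all $\sigma,\sigma'$.

We transfer this bound to the replicas. Let $\pi$ be the law of the labels under $\mathbb P_U$. Write $P(t,y,\sigma)$ for the probability that $\tau=t$, $Y_{<t}=y$ and the labeling is $\sigma$, and write $P(t,y)$ for its sum over $\sigma$. If $(t,y,\sigma)$ satisfies Lemma 5a, then
$$P(t,y,\sigma)\le\pi(\sigma)\,\mathbb Q(y)\prod_{e\text{ good}}\ell_e\le\pi(\sigma)\,\mathbb Q(y)\exp(K^{1+}).$$
Moreover, $P(t,y)\ge e^{-K}\mathbb Q(y)$ except on an event of probability at most $(4T+1)e^{-K}$. Outside negligible events, the joint law of $(\tau,Y_{<\tau},\sigma,\sigma')$ thus satisfies
$$\frac{P(t,y,\sigma)\,P(t,y,\sigma')}{P(t,y)}\le\exp(K^{1+})\,\pi(\sigma)\pi(\sigma')\,\mathbb Q(y).$$
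Summing over $t$, we conclude that an occurrence of $B$ before step $\tau$ is negligible.

By Lemma 5b, w.o.p. we may take $I=I(\sigma)\cap I(\sigma')$. The communities of these nodes are not crowded, so every $v$ that contributes to (9) lies outside $U$ and has degree at most $K^{1.8}$. Lemma 5d now bounds (9) by $K^{1.8+}$. ∎

### 5.3 Proof of Lemma 2

For $|A|\le r$ and $j\notin A$, let $w_A(j)\le K^\gamma$ be the product of $\bar\ell_e$ over the steps between $j$ and $A$. Put $M=\lceil K^{1/4}\rceil$.

Fix pairwise disjoint sets $A_1,\dots,A_M,J$ with $|A_a|\le r$ and $|J|=M$. Under $\mathbb P^0_\emptyset$, the sum $\sum_{j\in J}\sum_aw_{A_a}(j)$ evolves as a martingale. It starts at $M^2$ and has at most $rM^2$ increments, each of size at most $K^\gamma$. It reaches $2M^2$ with probability at most $\exp(-M^2/(2rK^{2\gamma}))$.

There are at most $(N+1)^{M(r+1)}$ choices of the sets. Hence, with probability at least $1-e^{-K^{1/4}}$, no choice reaches $2M^2$. We assume this from now on.

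Call $A\subset X$ *attractive* if $|A|\le r$ and $\sum_{j\in X\setminus A}w_A(j)>9\Delta$. Suppose there were $M$ disjoint attractive sets $A_a$. Sum $M^{-1}\sum_aw_{A_a}(j)$ over the nodes $j\in X$ outside these sets. The result is at least $9\Delta-MrK^\gamma$. But fewer than $M$ of the summands are at least $2$, so the result is at most $6\Delta+MK^\gamma$. This is impossible because $\Delta\ge K$.

The union $B$ of a maximal disjoint family of attractive sets therefore has at most $Mr$ nodes, and it meets every attractive set.

Build $U$ one node at a time, listing the nodes outside $B$ first. Adding $j$ to a set $A$ multiplies $w$ by $w_A(j)$. Summed over $j$, these factors are at most $9\Delta$ for each node outside $B$, and at most $MrK^\gamma$ for each node inside $B$. Thus
$$\sum_Uw(U)\le\sum_{a=0}^r\frac{(9\Delta)^{r-a}}{(r-a)!}\,\frac{(MrK^\gamma)^a}{a!}\le\frac{(10\Delta)^r}{r!}.\qquad∎$$

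## 6 Proof of Proposition 1

A Bernoulli variable $Y$ of mean at most $p$ satisfies
$$\mathbb E\,e^{\theta(Y-\mathbb EY)}\le e^{p\theta^2}\qquad\text{for }|\theta|\le1.\tag{10}$$
We first show that an attempt, run without the restart rule, queries at most $R$ bad pairs with probability at least $0.9$.

**Similarity exploration.** This step makes $O((KL/s)^2)$ queries. With probability at least $1-e^{-n_0/4}$, some set of size $n_0$ lies in one community, and so has expected edge density $p$. A set in which no community holds 95% of the nodes has expected density at most $p-\delta/20$.

By (10), the density of a given set deviates from its mean by $\delta/40$ or more with probability at most $2\exp(-s\binom{n_0}2/6400)$. There are at most $(2eK)^{n_0}$ sets. For large $C_0$, with probability at least $0.99$, some community $c$ therefore holds 95% of $A$.

If all answers are $\mathrm{Bernoulli}(\bar q)$, every expected density is at most $p-\delta/2$. The same estimate then justifies the test mentioned in Section 4.1.

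**Screening and exploitation.** Call a node *right* if its label is $c$, and *wrong* otherwise. We follow the attempt until more than $1/s\le n_0/20$ wrong nodes have been added. Until then, $A$ has at most $n_0/10$ wrong members, so each member drawn during screening is right with conditional probability at least $0.8$.

The increments $Y-(p+q)/2$ thus have conditional mean at least $0.3\delta$ for a right candidate, and at most $-0.3\delta$ for a wrong one. Apply (10) with $\theta=\mp\delta/(5p)$. By the maximal inequality, a right candidate is rejected with probability at most $1/e$. By Markov's inequality, a wrong candidate survives $m$ queries with probability at most $e^{1-sm/50}$, so its screening takes $O(1/s)$ queries in expectation.

Each addition to $A$ takes at most $2K$ candidates in expectation, of which at most $2$ are right in expectation. For large $C_0$, the expected number of wrong additions is at most
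$$2eK\sum_{a\ge n_0}e^{-s\lfloor a/2\rfloor/50}\le0.01/s.$$
So it exceeds $1/s$ with probability at most $0.01$.

Added nodes are queried against each other, so there are $O(\sqrt T)$ additions. Each costs $O(K/s+n_0)=O(K/s)$ bad pairs in expectation, apart from the exploitation steps of wrong nodes. Those cost $O((n_0+\sqrt T)/s)$ in total. Markov's inequality gives the claim for large $C_1$.

**Restarts.** Within an attempt, consider the sum of $p-Y$ minus $\delta$ times the number of bad pairs. This is a martingale with variance at most $pT$. By Kolmogorov's inequality, it exceeds $\delta R$ with probability at most $pT/(\delta R)^2\le0.1$.

Each attempt is therefore the last with probability at least $0.8$. By optional stopping, an attempt has at most $2R+1/\delta\le3R$ bad pairs in expectation. The regret is at most $3R/0.8\le4R$. ∎

## 7 Proof of Proposition 2

Let $d=\lceil1/(128s)\rceil$. Fix a node $i$, and let $G_i$ and $B_i$ count the good and bad queries at $i$. Condition on all other labels. Let $\mathbb P_c$ be the law given $\sigma_i=c$, and let $\mathbb P_0$ be the law under which all answers at $i$ have mean $q$.

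Let $N_c$ be the number of queries between $i$ and community $c$, truncated at $d$. Let $N_c^{c'}$ be its value when $N_{c'}$ reaches $d$, or at the end if this never happens. Considering which count reaches $d$ first gives
$$N_c^{c'}+N_{c'}^c\ge(N_c+N_{c'})/2\qquad\text{for }c\ne c'.\tag{11}$$

Stop the history just before the $d$-th answer between $i$ and community $c$. Since $\mathrm{kl}(q,p)\le4s$, the stopped laws satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_c)\le4s\,\mathbb E_0\min\{N_c,d-1\}\le\mathbb E_0N_c/(16d).$$
The squared Hellinger distance is at most this divergence. By the triangle inequality in $L^2$, every function $f$ of the stopped history with values in $[0,d]$ satisfies
$$\big|\sqrt{\mathbb E_cf}-\sqrt{\mathbb E_0f}\big|\le\tfrac14\sqrt{\mathbb E_0N_c}.$$
In particular,
$$\mathbb E_cN_c\le2\,\mathbb E_0N_c,\qquad\mathbb E_0N_c^{c'}\le2\,\mathbb E_{c'}N_c^{c'}+\tfrac18\,\mathbb E_0N_{c'}.$$

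Sum the second inequality over all ordered pairs $c\ne c'$. By (11), and since $\sum_{c\ne c'}N_c^{c'}\le B_i$ under $\mathbb P_{c'}$,
$$\tfrac38(K-1)\sum_c\mathbb E_0N_c\le2K\,\mathbb EB_i.$$
The first inequality now gives $\mathbb E\min\{d,G_i\}\le22\,\mathbb EB_i/K$. Averaging over the other labels and summing over $i$,
$$\mathrm{Reg}(T)\ge\frac K{44}\,\mathbb E\sum_i\min\{d,G_i\}.$$

If $g$ good pairs are queried, then $\sum_i\min\{d,G_i\}\ge\min\{g/2,\,d\sqrt g\}$. Indeed, either at least $\sqrt g$ nodes have $G_i\ge d$, or at least $g/2$ good pairs contain a node with $G_i<d$.

Finally, either $\mathrm{Reg}(T)>T/4$, or $g\ge T/2$ with probability at least $1/2$. In both cases, $\mathrm{Reg}(T)\ge c\min\{T,K\sqrt T/s\}$. ∎
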